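# Exact minimax constants between bandit feedback and full information, with and without a horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner faces $K$ independent Gaussian arms of unit variance. At each stage it observes $m$ of them, including the one it pulls. We let time, and then $K$, tend to infinity. With a known horizon $T$, we find the minimax regret, with its exact constant, for every $2\le m\le K$. It equals $0.9025\ldots\sqrt{KT/m}$ when $m=o(K/\log K)$, and moves along an explicit curve to the full information value $\sqrt{2T\log K}$. When $m\to\infty$ we also find the best constant of an anytime algorithm, through an optimal stopping problem. For $m\ge2$, ignoring the horizon is free if and only if $m\log K/K\to\infty$. For bandit feedback ($m=1$) we prove that the constant is strictly larger than $0.9025\ldots$, but we do not determine it.

## 1. INTRODUCTION

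In the stochastic multi-armed bandit problem (Thompson, 1933; Robbins, 1952), an agent repeatedly picks one of $K$ arms and tries to earn nearly as much as the best one. Degenne & Perchet (2016) studied whether the agent must know how long the game lasts. They treated the two extreme kinds of feedback and showed that, up to numerical factors, it need not. With full information, follow-the-leader (FTL) has regret $O(\sqrt{t\log K})$ at every stage $t$. With bandit feedback, their anytime version of MOSS (Audibert & Bubeck, 2010) has regret $O(\sqrt{Kt})$.

The factors left open are large. For rewards in $[0,1]$ their bandit constant is 113. Garivier et al. (2022) obtain 44, and the classical lower bound has constant $1/20$ (Auer et al., 2002). At this precision one can see neither what the minimax regret is nor what the horizon is worth. We study both questions across the feedback models that lie between the two extremes.

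**Rewards:** Arm $k$ has law $\mathcal N(\mu_k,1)$, with $\mu\in[0,1]^K$ arbitrary and unknown. Rewards are independent across arms and stages.

**Observations:** At stage $t$ the agent chooses an arm $\pi_t$ and a set of at most $m$ arms containing it, possibly at random. It earns the reward of $\pi_t$ and sees the rewards of the whole set. Thus $m=1$ is the bandit problem and $m=K$ is full information.

**Horizon:** Let $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$ and $R_t=\sum_{s\le t}\Delta_{\pi_s}$. The best distribution free constants, with and without knowledge of the horizon, are

$$\mathsf{Fix}(K,m)=\limsup_{T\to\infty}\,\inf_\pi\,\sup_\mu\frac{\mathbb ER_T}{\sqrt T},\qquad \mathsf{Any}(K,m)=\inf_\pi\,\limsup_{t\to\infty}\,\sup_\mu\frac{\mathbb ER_t}{\sqrt t}.$$

Throughout, we write

$$n=K/m,\qquad \Lambda=\log K,\qquad \lambda_K=\Lambda/n .$$

We prove three results as $K\to\infty$.

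**Known horizon:** Uniformly over $2\le m\le K$,

$$\mathsf{Fix}(K,m)\sim\sqrt n\,f(\lambda_K),\qquad f(\lambda)=\sqrt2\,\max_{z>0}\frac{\lambda+1-e^{-z}}{\sqrt{\lambda+z}} .$$

Here $f(0)=0.9025\ldots$, and $f(\lambda)\sim\sqrt{2\lambda}$ at infinity. The formula reflects two delays. An arm that leads by $\Delta$ takes an exponential time of mean $2n/\Delta^2$ to be noticed. It then takes $2\Lambda/\Delta^2$ further stages to be told apart from lucky arms.

**Anytime:** If $m\to\infty$, at any rate, then $\mathsf{Any}(K,m)\sim\sqrt n\,g(\lambda_K)$. The function $g$ is defined by a stopping problem for one Brownian motion. It satisfies $g>f$ everywhere and $g(0)<0.96$. The lower bound holds for every $m$. Consequently, for $m\ge2$, the horizon is worthless exactly when $m\gg K/\log K$.

**Bandit feedback:** The known horizon formula fails at $m=1$, where the constant is strictly larger. Going from one observation to two divides the regret by more than $\sqrt2$. Doubling any fixed $m\ge2$ divides it by exactly $\sqrt2$.

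Section 2 solves the problem for one arm, which serves as a benchmark. Section 3 shows that this benchmark is the value of the $K$-armed problem, and discusses earlier work. Section 4 treats bandit feedback.

## 2. TESTING A SINGLE ARM

Under $\mathbb P_x$, let $W$ be a Brownian motion with drift $x$, started at 0. It represents the observations of an arm that beats the crowd by $x$. A *test* is a stopping time $\sigma$ of $W$, possibly using independent randomness, whose *mean* $\mathbb E_0\sigma$ is finite. Stopping means discarding the arm. By a change of measure, Jensen's inequality and Wald's identity,

$$q_\sigma(x):=\mathbb P_x\{\sigma<\infty\}=\mathbb E_0\,e^{xW_\sigma-x^2\sigma/2}\ \ge\ e^{-x^2\mathbb E_0\sigma/2}.\tag{1}$$

Equality at $x>0$ forces $W_\sigma-x\sigma/2$ to be constant. Unless $\sigma=0$, it therefore holds for at most one $x>0$.

For $\beta,t>0$, the *linear test* $\inf\{s:W_s\le\beta(s-t)\}$ has mean $t$, and $q(x)=e^{-2\beta t(x-\beta)_+}$.

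For $\lambda\ge0$ and $a>0$, define

$$F_\lambda(q,a)=\frac{2\lambda+2\int_0^axq(x)\,dx}{\sqrt{2\lambda+a^2}},\qquad g(\lambda)=\sup_{a>0}\ \inf_{\mathbb E_0\sigma\le1}F_\lambda(q_\sigma,a).$$

Replacing $q_\sigma$ by its lower bound $e^{-x^2/2}$ gives $f(\lambda)$, with $z=a^2/2$. Differentiation shows that the maximizing $z$ is the positive root of

$$(1+\lambda)e^z=1+2\lambda+2z.\tag{2}$$

Comparing the two sides at $1/2$ shows that $z>1/2$.

We can write $F_\lambda=\rho-k/\rho$, where $\rho=\sqrt{2\lambda+a^2}$ and $k\in[0,a^2]$ does not depend on $\lambda$. So $|F_\lambda-F_{\lambda'}|\le2\sqrt{2|\lambda-\lambda'|}$, and $f$ and $g$ are continuous. Moreover,

$$\sqrt{2\lambda}\le f(\lambda)\le g(\lambda)\le\sqrt{2\lambda}+g(0).\tag{3}$$

Our algorithms apply more and more patient tests to the same data. A *schedule* is a family $(b_t)_{t>0}$ of locally Lipschitz, nondecreasing functions on $[0,\infty)$ such that:

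- $b_t(0)<0$, and $b_t(s)$ is nonincreasing in $t$;
- the test $\inf\{s:W_s\le b_t(s)\}$ has mean at most $t$.

Let $q_t(x)$ be the stopping probability of this test, with $q_t=1$ for $t\le0$. It is nonincreasing in both $t$ and $x$. The *cost* of the schedule is

$$\mathcal C_\lambda(t)=\sup_{x>0}\ x\int_0^tq_{s-2\lambda/x^2}(x)\,ds.$$

For $t\le1$, replacing $\lambda$ by $\lambda'$ changes the expression under the supremum by at most $\min(x,2|\lambda-\lambda'|/x)\le\sqrt{2|\lambda-\lambda'|}$.

We begin with a schedule tuned for time 1.

**Lemma 1.** *Let $z$ solve (2) and let $\beta=\sqrt{(\lambda+z)/2}$. The schedule $b_t(s)=\beta(s-t)$ has $\mathcal C_\lambda(1)=f(\lambda)$.*

*Proof.* Let $\phi(x)$ be the expression under the supremum, and let $\kappa(x)=2\beta(x-\beta)_+$. For $x\le\max(\beta,\sqrt{2\lambda})$ we have $\phi(x)=x$. For larger $x$, put $w=1-2\lambda/x^2$ and $\zeta=\kappa w$, both nondecreasing in $x$. Then $\phi=2\lambda/x+x(1-e^{-\zeta})/\kappa$, and

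$$e^\zeta\phi'(x)=1-2\lambda\,\frac{e^\zeta-1}{x^2}-2\beta^2w^2\,\frac{e^\zeta-1-\zeta}{\zeta^2}.$$

The last fraction increases with $x$. So does the first. Indeed, with $v=x/\beta-1$,

$$x\frac d{dx}\log(e^\zeta-1)=\frac{\zeta}{1-e^{-\zeta}}\cdot\frac{x\zeta'}{\zeta}\ge\Big(1+\frac\zeta2\Big)\Big(1+\frac1v\Big)\ge2 .$$

The final inequality is clear for $v\le1$. For $v\ge1$ it follows from $\zeta\ge zv\ge v/2$.

Hence $e^\zeta\phi'$ is decreasing. At $x=2\beta$ we have $\zeta=z$, and $\phi'$ vanishes by (2). So the maximum of $\phi$ is $\phi(2\beta)=f(\lambda)$. □

Without a horizon, one test must serve at every scale, and its rescaled versions must be nested so that no observation is wasted. The next lemma shows that the optimal test has this property.

**Lemma 2.** *For every $\lambda\ge0$, some schedule has $\mathcal C_\lambda(t)=g(\lambda)\sqrt t$ for all $t>0$. Moreover $g(\lambda)>f(\lambda)$, and $g(0)<0.96$.*

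*Proof.* **Step 1: an index.** For $(y,s)\in\mathbb R^2$ and a test $\tau$, set

$$D_\tau(y,s)=\int_0^1xe^{xy-x^2s/2}(1-q_\tau(x))\,dx,\qquad \mathcal I=\sup_{\tau\neq0}\frac{D_\tau}{\mathbb E_0\tau}.$$

By (1), $0<\mathcal I(y,s)\le\frac12\int_0^1x^3e^{xy-x^2s/2}dx$. The function $\mathcal I$ is convex and finite, hence continuous, and it is nonincreasing in $s$. It tends to 0 as $y\to-\infty$, so by convexity it is strictly increasing and unbounded in $y$.

For $0<c<c_0:=\mathcal I(0,0)$ we therefore have $\{\mathcal I\le c\}=\{y\le b^c(s)\}$, where $b^c$ is concave and nondecreasing on $\mathbb R$ and $b^c(0)<0$. For $s\ge0$ we have $e^{xs/2-x^2s/2}\ge1$ on $[0,1]$. Thus $\mathcal I(s/2,s)\ge c_0$, and

$$b^c(s)<s/2.\tag{4}$$

Let $\sigma^c=\inf\{s:W_s\le b^c(s)\}$, and let $q^c$ be its stopping probability.

**Step 2: $\sigma^c$ is an optimal test.** We show that it minimizes

$$\mathcal L(\sigma)=\int_0^1xq_\sigma(x)\,dx+c\,\mathbb E_0\sigma=\mathbb E_0\Big[\int_0^1xe^{xW_\sigma-x^2\sigma/2}dx+c\sigma\Big].$$

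Continuing from $(y,s)$ with a test $\tau$ lowers this loss by $D_\tau(y,s)-c\,\mathbb E_0\tau$. Let $\Gamma(y,s)\ge0$ be the supremum of these gains. It is convex and finite, hence continuous, and it vanishes exactly on $\{\mathcal I\le c\}$. As a supremum of continuous functions, it is also the supremum of countably many of them. The strong Markov property then gives, for every test $\sigma$,

$$\mathcal L(\sigma\wedge\sigma^c)\le\mathcal L(\sigma),\qquad \inf\mathcal L\le\mathcal L(\sigma)-\mathbb E_0\Gamma(W_\sigma,\sigma).$$

Take a minimizing sequence $\sigma_j\le\sigma^c$. Along a subsequence, $\Gamma(W_{\sigma_j},\sigma_j)\to0$ almost surely. Since $\Gamma(W_s,s)$ is continuous and positive before $\sigma^c$, we get $\sigma_j\to\sigma^c$. By Fatou's lemma, $\sigma^c$ has finite mean and is optimal.

The same argument applies from any starting point: the supremum $\Gamma$ is attained by the hitting time of $\{\mathcal I\le c\}$.

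**Step 3: $b^c(s)/\sqrt s$ is nondecreasing.** Otherwise $\mathcal I(y,s)\le c<\mathcal I(ry,r^2s)$ for some $y$, $s>0$ and $r>1$. Let $\tau$ be the optimal test from $(ry,r^2s)$, so that $D_\tau(ry,r^2s)>c\,\mathbb E_0\tau$. It is the hitting time of a lower boundary, so $1-q_\tau$ is nondecreasing.

For $\rho\in[1,r]$ put $x_0=y/(\rho s)$, which is below $1/2$ by (4). Then

$$\frac d{d\rho}D_\tau(\rho y,\rho^2s)=-\rho s\,e^{y^2/(2s)}\int_0^1(x-x_0)\,e^{-\rho^2s(x-x_0)^2/2}\,x^2(1-q_\tau(x))\,dx.$$

The integral is nonnegative. This is obvious if $x_0\le0$. Otherwise, pair the points of $[0,2x_0]\subset[0,1]$ that are symmetric about $x_0$. Hence $D_\tau(y,s)>c\,\mathbb E_0\tau$, a contradiction.

**Step 4: $q^c$ is log-concave.** By time inversion, $q^c(x)$ is the probability that $B_r+\gamma(r)$ ever reaches $x$, where $B$ is a standard Brownian motion and $\gamma(r)=r\,b^c(1/r)$. The function $\gamma$ is concave and extends continuously to 0, with $\gamma(0)\in[0,1/2]$. The process exceeds $\gamma(0)$ immediately, so $q^c=1$ on $[0,\gamma(0)]$.

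Let $\gamma(0)\le x<x'$ and $\delta>0$. Let $p(r)$ be the probability that the process, from time $r$ on, ever gains a further $\delta$. By concavity of $\gamma$, $p$ is nonincreasing. Take two independent copies of the process, shifted by $-x$ and $-x'$, and let $\tau,\tau'$ be their hitting times of 0. Then

$$q^c(x+\delta)q^c(x')-q^c(x)q^c(x'+\delta)=\mathbb E\big[p(\tau)-p(\tau');\ \tau,\tau'<\infty\big].$$

Paths that meet by time $\tau\wedge\tau'$ contribute zero, as one sees by exchanging them at their meeting. On the other paths $\tau<\tau'$. So the right side is nonnegative, and $\log q^c$ is concave.

**Step 5: a stationary point in $a$ is a global maximum.** Let $q$ be positive, continuous, nonincreasing and log-concave, with $q(0)=1$. The derivative of $F_\lambda(q,\cdot)$ has the sign of

$$S(a)=(a^2+2\lambda)q(a)-\lambda-\int_0^axq(x)\,dx.$$

Put $k=a^2/(a^2+2\lambda)\in(0,1]$, and suppose that the left derivative of $S$ at $a$ is nonnegative. Then the left derivative of $\log q$ is at least $-k/a$, so $q(x)\le q(a)e^{k(1-x/a)}$ on $[0,a]$. Using this also at $x=0$,

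$$\frac{\lambda+\int_0^axq}{(a^2+2\lambda)q(a)}\le\frac{(1-k)e^k}2+\frac{e^k-1-k}k<\Big(\frac12-\frac{k^2}4\Big)+\Big(\frac k2+\frac{k^2}4\Big)\le1,$$

that is, $S(a)>0$.

So at any zero of $S$ the left derivative is negative, and by log-concavity the right derivative is too. Hence $S$ has at most one zero on $(0,\infty)$, and such a zero maximizes $F_\lambda(q,\cdot)$.

**Step 6: a saddle point.** Let $a_c^2=\mathbb E_0\sigma^c$ and $G_c=\int_0^1xq^c(x)\,dx$. Rescale $\sigma^c$ to have mean 1. Its boundary becomes $b(s)=b^c(a_c^2s)/a_c$, and its stopping probability becomes $q(x)=q^c(x/a_c)$. By Step 2, this test minimizes $F_\lambda(q_\sigma,a_c)$ among tests of mean at most 1. For this $q$,

$$S(a_c)=(a_c^2+2\lambda)q^c(1)-\lambda-a_c^2G_c .$$

This expression is continuous in $c$. Brownian motion crosses a locally Lipschitz curve as soon as it touches it, so $\sigma^{c'}\to\sigma^c$ almost surely as $c'\to c$. Dominated convergence then gives the continuity of $a_c$. It also gives that of $q^c(1)$, whose integrand in (1) is at most 1 by (4). Finally, $G_c+ca_c^2=\inf\mathcal L$ is concave in $c$, so $G_c$ is continuous.

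As $c\uparrow c_0$ we have $a_c\to0$. Then $q^c(1)>1/2\ge G_c$, and $S(a_c)>0$.

As $c\downarrow0$, linear tests show that $G_c\le\inf\mathcal L\to0$. By Step 4, $G_c\ge q^c(1/2)/8\ge\sqrt{q^c(1)}/8$. So eventually $q^c(1)<\min(G_c,1/2)$, and $S(a_c)<0$.

Choose $c$ with $S(a_c)=0$. By Step 5, $(q,a_c)$ is a saddle point, so $g(\lambda)=\max_aF_\lambda(q,a)$.

**Step 7: conclusion.** By Step 3, $b_t(s)=\sqrt t\,b(s/t)$ is a schedule, with $q_t(x)=q(x\sqrt t)$. If $x^2t=2\lambda+a^2$, a change of variable turns the expression in $\mathcal C_\lambda(t)$ into $\sqrt t\,F_\lambda(q,a)$. If $x^2t\le2\lambda$, the expression is at most $\sqrt{2\lambda t}$. This proves the first claim.

Since (1) is strict at all but at most one $x>0$, we have $g(\lambda)\ge F_\lambda(q,\sqrt{2z})>f(\lambda)$.

Finally, take $\lambda=0$ and the linear test with $t=1$ and $\beta=1/2$. For $a\ge1/2$, $S(a)=(a^2+a+1)e^{1/2-a}-13/8$. Its zero exceeds $1.85$, and there $F_0=2ae^{1/2-a}<0.96$. □

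## 3. EXACTLY MINIMAX OPTIMAL ALGORITHMS

We return to the Gaussian model of Section 1.

**Theorem 1** (Known horizon). *As $K\to\infty$, uniformly over $2\le m\le K$,*
$$\mathsf{Fix}(K,m)=(1+o(1))\sqrt{K/m}\;f(m\log K/K).$$
*The lower bound also holds for $m=1$.*

**Theorem 2** (Anytime). *As $K\to\infty$, uniformly over $1\le m\le K$,*
$$\mathsf{Any}(K,m)\ge(1-o(1))\sqrt{K/m}\;g(m\log K/K).$$
*If $m=m(K)\to\infty$, the matching upper bound holds.*

By (3) and Lemma 2, these theorems locate the point at which the horizon stops mattering.

**Corollary 1.** *Let $2\le m(K)\le K$. Then $\mathsf{Any}(K,m)/\mathsf{Fix}(K,m)\to1$ if and only if $m\log K/K\to\infty$.*

By passing to subsequences, it suffices to prove the theorems when $\lambda_K\to\lambda\in[0,\infty]$ and $m$ either is constant or tends to infinity. We regard the successive observations of each arm as unit increments of a Brownian motion.

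### 3.1. Lower bounds

Draw an arm $I$ uniformly. Under $\mathbb P_\Delta$ it has mean $\Delta\in[0,1]$, and the other arms have mean 0. Let $N(t)$ be the number of observations of $I$ in the first $t$ stages. This is a stopping time for the Brownian motion of $I$, with everything else acting as independent randomness. Also $\mathbb E_0N(t)\le t/n$.

Put $\varepsilon=\Lambda^{-1/4}$, $n'=n/(1+\varepsilon)$ and $x_s=\Delta\sqrt{s/n'}$.

**Lemma 3.** *Fix $a>0$. For every policy there are tests $(\sigma_s)_{s\ge1}$ of mean at most 1, not depending on $\Delta$, such that for all $\Delta\in(0,1]$ and $T\ge1+(2\Lambda+na^2)/\Delta^2$,*

$$\Delta\,\mathbb E_\Delta R_T\ge2\Lambda+\Delta^2\sum_{s:\,x_s\le a}q_{\sigma_s}(x_s)-o(\Lambda+n).$$

*The error term is uniform in the policy, $m$ and $\Delta$ as $K\to\infty$.*

*Proof.* **Step 1: a rarely observed arm is not pulled.** Let $N_1=2(1-\varepsilon)\Lambda/\Delta^2$. After $N$ observations of $I$, the log-likelihood ratio of $\mathbb P_\Delta$ to $\mathbb P_0$ is $\Delta^2N/2+\Delta B_N$, where $B$ is a standard Brownian motion under $\mathbb P_\Delta$. By the maximal inequality, it exceeds $(1-\varepsilon/2)\Lambda$ for some $N\le N_1$ with probability at most $K^{-\varepsilon^2/16}$. Since $\mathbb P_0\{\pi_{t+1}=I\}=1/K$,

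$$\mathbb P_\Delta\{\pi_{t+1}=I,\ N(t)<N_1\}\le K^{-\varepsilon^2/16}+K^{-\varepsilon/2}=o(1).\tag{5}$$

**Step 2: extracting a test.** Let $h_s=\sqrt\Lambda\,s/n$. If $N(s)<h_s$, stop at $N(s)$. Otherwise, at time $h_s$, start a linear test of mean $\varepsilon h_s$ and slope $1/(2\sqrt{\varepsilon h_s})$ on the subsequent increments. By Markov's inequality, the total mean is at most $s/n'$. Rescaling gives a test $\sigma_s$ of mean at most 1, with

$$q_{\sigma_s}(x_s)\le\mathbb P_\Delta\{N(s)<h_s\}+\exp\big(\tfrac12-\Lambda^{1/8}\Delta\sqrt{s/n}\big).$$

The exponential terms sum over $s$ to $o(n/\Delta^2)$.

**Step 3: adding the two delays.** Let $d=\lfloor2(1-2\varepsilon)\Lambda/\Delta^2\rfloor$. By (5), each of the first $d+1$ pulls is wrong with probability $1-o(1)$.

If $x_s\le a$ and $K$ is large, then $h_s\le N_1-d$. An arm is observed at most once per stage, so $N(s)<h_s$ implies $N(d+s)<N_1$. The pull at stage $d+s+1$ is therefore wrong with probability at least $\mathbb P_\Delta\{N(s)<h_s\}-o(1)$. Summing over these stages gives the result. □

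*Proof of the lower bounds in Theorems 1 and 2.* For a known horizon, take $\Delta^2=(2\Lambda+na^2)/(T-1)$, apply (1), and let $T\to\infty$. We get

$$\mathsf{Fix}(K,m)\sqrt{2\Lambda+na^2}\ge2\Lambda+2n(1-e^{-a^2/2})-o(\Lambda+n).$$

For an anytime policy, the same tests serve for all $\Delta$. Suppose that $\sup_\mu\mathbb ER_t\le A\sqrt t$ for large $t$. Apply Lemma 3 with the smallest admissible $T$. The limit superior of the left side as $\Delta\to0$ is at most $A\sqrt{2\Lambda+na^2}$.

Now average over $\Delta\in[\delta,1]$ with respect to $d\Delta/\Delta$. Let $G=\inf_{\mathbb E_0\sigma\le1}\int_0^axq_\sigma(x)\,dx$. Substituting $x=x_s$ in each term gives, as $\delta\to0$,

$$\int_\delta^1\Delta^2\sum_{s:\,x_s\le a}q_{\sigma_s}(x_s)\frac{d\Delta}\Delta\ \ge\sum_{n'a^2\le s\le n'/\delta^2}\frac{n'}s\Big(G-\frac{\delta^2s}{2n'}\Big)=2n'G\log\frac1\delta-O(1).$$

Dividing by $\log(1/\delta)$ yields $A\sqrt{2\Lambda+na^2}\ge2\Lambda+2nG-o(\Lambda+n)$.

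If $\lambda<\infty$, optimize both bounds over $a$. If $\lambda=\infty$, any $a$ gives $(1-o(1))\sqrt{2\Lambda}$, which suffices by (3). □

### 3.2. Upper bounds when the number of observations grows

Call the $m$ observation slots *channels*. One channel watches the pulled arm, and the other $m-1$ are free. We first need a crude procedure, which takes care of very large gaps.

**Lemma 4.** *Let $m\ge2$. There is a universal $C$ such that, for $t$ large enough given $K$, some procedure lasting at most $t$ stages has expected regret at most $C\sqrt{(n+\Lambda)t}$ and returns an arm of expected gap at most $C\sqrt{(n+\Lambda)/t}$.*

*Proof.* Observe each arm of a set $S$ exactly $s$ times, with estimation errors $\xi_k$, and keep the better half, rounded up. Let $k^*$ be the best arm of $S$. The largest mean in the set falls by at most $|\xi_{k^*}|+\frac2{|S|}\sum_k|\xi_k|$, whose expectation is at most $3/\sqrt s$.

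Start from all arms and use $s=\lceil s_0(3/2)^r\rceil$ in round $r$, until at most $m-1$ arms remain. On the free channels this takes $O(ns_0)$ stages and loses $O(s_0^{-1/2})$. Given a budget $t'$, choose $s_0$ of order $t'/n$ so as to use at most half of it. Spend the other half observing all remaining arms, and return the leader. This loses a further $O(\sqrt{\Lambda/t'})$.

Repeat with doubling budgets, always pulling the arm returned last. □

Assume now that $m\to\infty$ and $\lambda<\infty$. Fix a schedule, a number $\epsilon>0$ and an integer $J$. For a horizon $T$, set

$$u=\sqrt{n/T},\quad h=\lceil\sqrt\Lambda/u^2\rceil,\quad\eta=\Lambda^{-1/8},\quad L=\lceil T/J\rceil,\quad t_j=(j-\tfrac12)/J .$$

The unit of gap is $u$, and the unit of regret is $Tu=\sqrt{nT}$. For the rest of Section 3, $o(\cdot)$ refers to $T\to\infty$ followed by $K\to\infty$, uniformly in $\mu$.

The algorithm uses two operations.

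*Nominating* an arm means observing it $h$ times and recording the average as its *score*. The *champion* is the nominee with the highest score. The first nominee is champion while it is being scored.

*Sieving* uses a reference level $\theta$. Each arm has a walk $s\mapsto u\sum_{i\le s/u^2}(X_i-\theta)$, defined for $s\in u^2\mathbb N$. It is built from at most $h$ observations $X_i$ reserved for this purpose. The walk is a Brownian motion with drift $(\mu_k-\theta)/u$, seen on a grid. The arm *passes sieve $j$* if its walk stays above $b_{t_j}$ for all $h$ steps. Sieve $j$ extends each walk just far enough to decide this, and a channel takes a new arm as soon as it is free.

**Algorithm 1** Sieve and follow.

1. *Warm-up.* Run Lemma 4 with $t=\lfloor\epsilon T\rfloor$ and nominate its output $k_0$. From then on, always pull the champion.
2. *Pilot.* Draw $\lceil\Lambda^4\rceil$ arms uniformly with replacement and observe each $h$ times. Nominate the arm with the best average, and let $\theta$ be that average plus $2\eta u$.
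3. If $n\le\Lambda^{3/2}$, put each arm in a set $S_0$ independently with probability $\Lambda^{-2}/2$. Collect the complete walks of these arms in advance.
4. Run $J$ *epochs* of $L$ stages. During the epochs, sieves $1,\dots,J$ run back to back on the free channels not otherwise used. At the end of epoch $j$, let $S_j$ be the set of arms that passed sieve $j$.
   - If $n>\Lambda^{3/2}$: after epoch $j$, observe each arm of $S_j$ exactly $\lceil\Lambda^{5/4}/u^2\rceil$ times and nominate the leader.
   - If $n\le\Lambda^{3/2}$: throughout epoch $j$, observe all arms of $S_0,\dots,S_{j-1}$. Then, for each $i<j$, nominate the leader of $S_i$ over epochs $i+1,\dots,j$.

A set $S_j$, $j\ge0$, is replaced by the empty set if it has more than $K/\Lambda^2$ elements or if its sieve is unfinished. The warm-up, the pilot, the scores, the walks and the choice of leaders use disjoint observations.

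**Proposition 1.** *Suppose that $m\to\infty$ and $\lambda_K\to\lambda<\infty$. For every schedule and every $\delta>0$ there are $\epsilon$ and $J$ such that, for $K$ large and then $T$ large, Algorithm 1 satisfies*

$$\sup_\mu\mathbb ER_s\le\sqrt{nT}\,\big(\mathcal C_\lambda(s/T)+\delta\big)\qquad\text{for all }s\le T.$$

*Proof.* **Step 1: negligible costs.** The warm-up costs $O(\sqrt\epsilon\,Tu)$, and $\mathbb E\Delta_{k_0}=O(u/\sqrt\epsilon)$, with constants depending only on $\lambda$.

There are $O(J^2)$ nominees, so the largest error of a score has expectation $o(u)$. The champion's gap is at most the smallest gap of a nominee plus twice that error. In particular, every later stage costs $O(u/\sqrt\epsilon)+o(u)$.

Since $\Lambda=O(n)$, we have $h=o(T)$. The pilot lasts $O((1+\Lambda^4/m)h)=o(T)$ stages. When $n>\Lambda^{3/2}$, choosing a leader takes $O((1+n/\Lambda^2)\Lambda^{5/4}T/n)=o(T)$ stages. When $n\le\Lambda^{3/2}$, the sets $S_j$ occupy at most $(J+1)K/\Lambda^2=o(m)$ channels.

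So the stages outside the warm-up and the epochs cost $o(Tu)$, and the sieves have $(1-o(1))m$ channels.

**Step 2: the sieves finish on time.** Call the pilot *good* if all its averages are within $\eta u$ of the truth and at most $K/\Lambda^3$ arms are strictly better than every sampled arm. This fails with probability at most $2\lceil\Lambda^4\rceil e^{-\Lambda^{1/4}/2}+e^{-\Lambda}=o(1)$.

After a good pilot, all but $K/\Lambda^3$ walks have drift at most $-\eta$. Such a walk stops no later than a driftless one. As $T\to\infty$, the stopping time of a driftless walk on the grid converges to the continuous one, and both are truncated at $hu^2\to\sqrt\Lambda$. So the expected length of such a walk after sieve $j$ is at most $t_j+o(1)$.

The lengths are independent and $O(\sqrt\Lambda)$. By Chebyshev's inequality, with probability $1-o(1)$ the first $j$ sieves use at most $(t_j+o(1))K/u^2$ observations. Channels are idle only during the last $h$ stages of a sieve. Hence these sieves end within $(t_j+o(1))T<jL$ stages.

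A walk with drift at most $-\eta$ passes only if it ends above $b_1(0)$. For large $K$ this has probability at most $e^{-\Lambda^{1/4}/4}$. By Markov's inequality, the size limits hold with probability $1-o(1)$.

When $n\le\Lambda^{3/2}$, sort the arms by decreasing mean and cut them into consecutive blocks of size $B=\lceil\Lambda^4\rceil$. With probability $1-o(1)$, the set $S_0$ respects the size limit and meets every complete block.

All these failures are independent of the warm-up, so they cost $o(Tu)$. From now on, condition on a good pilot and on such an $S_0$.

Let $x=(\mu^*-\theta)/u$. The pilot's nominee has gap at most $(x+3\eta)u$, so we may assume $x>0$. Fix an optimal arm, and let $j^*$ be the first sieve that its walk passes. Then $\mathbb P\{j^*>j\}\le q_{t_j}(x)$.

**Step 3: the leaders.** If $n>\Lambda^{3/2}$, the leader of $S_{j^*}$ has expected gap at most $\sqrt2\Lambda^{-1/8}u=o(u)$. In this case, set $w=0$ and $\gamma\equiv x$.

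Suppose now that $n\le\Lambda^{3/2}$. Many fairly good arms can delay the victory of the optimal one. We show that in that case $S_0$ already provides a fairly good leader.

With independent standard normal variables $Z_k$, let

$$\psi_S(r)=\mathbb E\max_{k\in S}(Z_k-r\Delta_k).$$

This function is convex and nonincreasing, and $\psi_S(0)\le\sqrt{2\Lambda}$. After $r^2$ observations of each arm, the leader of $S$ has expected gap $-\psi_S'(r)$. Let $r_*\in(0,\infty]$ be the first zero of $\psi_{S_0}$. If it is finite, we claim that

$$\psi_{\{1,\dots,K\}}(r_*)\le c+2,\qquad c=\sqrt{2\log B}.\tag{6}$$

For $y\ge0$ we have $B\,\mathbb P\{Z>c+y\}\le\mathbb P\{Z>y\}$. So the largest $Z_k$ in a block is stochastically dominated by $c+Z_+$. Match each block but the first with a member of $S_0$ from the previous block, whose gap is no larger. The left side of (6) is then at most

$$c+\mathbb EZ_++\mathbb E\Big(\max_{k\in S_0}(Z_k-r_*\Delta_k)\Big)_+ .$$

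The last maximum has mean 0, and variance at most 1 by the Gaussian Poincaré inequality. This proves (6).

The set $S_{j^*}$ contains an optimal arm, so $\psi_{S_{j^*}}\ge0$. By convexity, $-\psi'_{S_{j^*}}(r)\le(c+2)/(r-r_*)$ for $r>r_*$. Once this set has been followed for $r_*^2+T/J$ stages, its leader therefore has expected gap $O(J\sqrt{\log\Lambda/T})=o(u)$. In this case, set

$$w=r_*^2/T,\qquad\gamma(v)=\min\big\{x,\,-\psi_{S_0}'(\sqrt{vT})/u\big\}.$$

**Step 4: summing over epochs.** In both cases $\gamma$ is nonincreasing. In epoch $i$, some nominee has expected gap $o(u)$ if $j^*\le i-2-wJ$. Otherwise we use the pilot's nominee or the leader of $S_0$, whose observations are independent of $j^*$. So the expected gap in epoch $i$ is at most

$$u\,\gamma\Big(\frac{i-1}J\Big)\,q_{(i-4)/J-w}(x)+o(u).$$

Let $t=s/T$. Bound the first four epochs by Step 1, and the others by an integral. The first $\lceil tJ\rceil$ epochs cost at most

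$$Tu\Big(\int_0^t\gamma(v)\,q_{v-w}(x)\,dv+O\Big(\frac1{J\sqrt\epsilon}\Big)+o(1)\Big).$$

If $w=0$, the integral is at most $\mathcal C_\lambda(t)$.

Otherwise, let $w'=\min(w,t)$ and $r=\sqrt{w'T}\le r_*$. Let $y\le x$ be the average of $\gamma$ over $[0,w']$. Since $-\psi_{S_0}'$ is nonincreasing, Chebyshev's integral inequality gives

$$yu\le\frac1{r^2}\int_0^r2\rho\,\big(-\psi_{S_0}'(\rho)\big)\,d\rho\le\frac{\psi_{S_0}(0)-\psi_{S_0}(r)}r\le\frac{\sqrt{2\Lambda}}r .$$

Thus $w'\le2\lambda_K/y^2$. Also $\gamma\le y$ beyond $w'$. By monotonicity of $q$,

$$\int_0^t\gamma(v)\,q_{v-w}(x)\,dv\le y\int_0^tq_{v-w'}(x)\,dv\le y\int_0^tq_{v-2\lambda_K/y^2}(y)\,dv\le\mathcal C_\lambda(t)+o(1).$$

It remains to choose $\epsilon$ small and then $J$ large. □

*Proof of the upper bounds when $m\to\infty$.* Let $\lambda<\infty$. The bound in Theorem 1 follows from Proposition 1 and Lemma 1.

For Theorem 2, take the schedule of Lemma 2, a ratio $\rho\ge4$, and $U$ uniform on $[0,1]$. Run Algorithm 1 afresh on successive blocks of lengths $\lceil\rho^{i+U}\rceil$, $i\ge0$. The finitely many blocks that are too short for Proposition 1 have bounded cost. Write $g=g(\lambda)$.

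The block containing a large stage $t$ has length at most $\rho t+1$. Its cost up to stage $t$ is at most $g\sqrt{nt}+\delta\sqrt{n(\rho t+1)}$.

Let $t\rho^{-U'}$ be the largest number of the form $\rho^{i+U}$ that does not exceed $t$. Then $U'$ is uniform on $[0,1]$. The completed blocks cost at most $3(g+\delta)\sqrt{nt}\,\rho^{-U'/2}$, and $\mathbb E\rho^{-U'/2}\le2/\log\rho$. Therefore, for large $K$,

$$\mathsf{Any}(K,m)\le\sqrt n\,\Big(g+\delta\sqrt\rho+\frac{6(g+\delta)}{\log\rho}\Big).$$

Choose $\rho$ large and then $\delta$ small.

If $\lambda=\infty$, use only $\lfloor\lambda'K/\Lambda\rfloor$ channels, for a large constant $\lambda'$. By (3), both constants are at most $(\sqrt2+g(0)/\sqrt{\lambda'}+o(1))\sqrt\Lambda$. Let $\lambda'\to\infty$. □

### 3.3. Two observations are enough

When $m$ is fixed, the channel of the pulled arm cannot be wasted: it has to take part in the search. If a good but suboptimal arm turns up, the agent will want to pull it, and this slows the search down. We show that raising the reference level makes up for the slowdown, even for $m=2$. This completes the proof of Theorem 1.

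**Proposition 2.** *For fixed $m\ge2$, $\limsup_K\mathsf{Fix}(K,m)/\sqrt n\le f(0)$.*

*Proof.* Let $\beta,\kappa,\phi$ be as in Lemma 1 with $\lambda=0$. Thus $\phi(x)=x\int_0^1e^{-\kappa(x)v}dv\le f(0)$. Fix a small $\delta>0$ and put $\ell=(1-\delta)\beta/J$.

Keep the warm-up, the pilot and the nominations of Algorithm 1 for the case $n>\Lambda^{3/2}$. Each epoch now runs a single sieve on fresh observations, with the constant boundary $-\ell$.

**Step 1: two modes.** Let $\theta_0$ be the best pilot average plus $\delta u$. For $\theta\ge\theta_0$, let $d(\theta)$ be the harmonic mean of $(\theta-\hat\mu)/u$ over the pilot averages $\hat\mu$. Let $\theta_1$ be the least $\theta\ge\theta_0$ with $d(\theta)\ge\beta$, and let $\theta_2=\theta_1+\beta u$. The Cauchy–Schwarz inequality gives $d'\ge1/u$, so $d(\theta_2)\ge2\beta$.

An epoch is in *search mode* if $\theta_1>\theta_0$ and the champion's score is below $\theta_1-\delta u$. The sieve then uses level $\theta_1$ and all $m$ channels. The agent pulls the arm of a uniformly chosen channel, or the champion if that channel is idle.

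Otherwise the epoch is in *play mode*. The agent pulls the champion, and the sieve uses level $\theta_2$ on the other $m-1$ channels. The best score never decreases, so play mode is never left.

**Step 2: each sieve fits in its epoch.** Suppose that arm $k$, with $\mu_k<\theta$, needs $N_k$ observations in a sieve of level $\theta$. Wald's identity, with the overshoot bounded by the largest increment, gives

$$(\theta-\mu_k)\,\mathbb EN_k\le\ell/u+(\theta-\mu_k)+\sqrt{2\log(2h)}.\tag{7}$$

It follows that a walk of drift $-y\le-\delta/2$ has expected length $\ell/y+o(1)$, uniformly in $y$. The upper bound comes from (7). The lower bound holds because the length is at least the continuous hitting time truncated at $\sqrt\Lambda$.

We now also require of a good pilot that the distribution function of the sampled means be within $1/\Lambda$ of that of all means. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), this fails with probability at most $2e^{-2\Lambda^2}$. Apply it to the bounded monotone function $\mu\mapsto1/\max\{(\theta-\mu)/u,\delta/2\}$. The average expected length of a walk is then $\ell/d(\theta)+o(1)$.

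By Chebyshev's inequality, with probability $1-o(1)$ the sieve uses

$$mL\big((1-\delta)\beta/d(\theta)+o(1)\big)$$

observations. In search mode $d(\theta_1)=\beta$, so the sieve finishes and the channels are idle for a fraction $\delta+o(1)$ of the time. In play mode it finishes because $d(\theta_2)\ge2\beta$ and $m-1\ge m/2$. The size limit holds as before.

**Step 3: the cost of an epoch.** Put $x=\beta+(\mu^*-\theta_1)_+/u$. In search mode, (7) bounds the expected regret from busy channels by

$$L(\mu^*-\theta_1)_++n\ell/u+o(Tu)\le Lu\,x+o(Tu).$$

In this mode $\theta_1$ exceeds the score of $k_0$. So any epoch, whatever the pilot, costs at most $L(2\Delta_{k_0}+\beta u)$, up to terms of expectation $o(Tu)$. Failures that have probability $o(1)$ given the warm-up can therefore be ignored.

Condition on a good pilot. Idle channels cost $O(\delta u/\sqrt\epsilon)+o(u)$ per stage on average. In play mode, the champion's gap is at most $(x-\beta+\delta)u+o(u)$. So, up to $O(\delta/\sqrt\epsilon)+o(1)$, epoch $i$ costs at most $x_i$ in units of $Lu$, where $x_i=x$ in search mode and $x_i=x-\beta$ in play mode.

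If $\mu^*\le\theta_1$, then $x_i\le\beta=\phi(\beta)\le f(0)$, and we are done. Otherwise, given the past, an optimal arm fails sieve $i$ with probability at most

$$e^{-2\ell(x_i-\beta)_+}=e^{-(1-\delta)\kappa(x_i)/J}.$$

Once it has passed, with probability $1-o(1)$ the new nominee has gap at most $\delta u/2$ and score at least $\theta_1-\delta u$. All later epochs are then in play mode, with gap at most $\delta u/2+o(u)$.

**Step 4: the time of the switch does not matter.** Bound the first epoch by the crude estimate of Step 3. It remains to bound the expected sum of $x_i/J$ over the epochs $i\ge2$ that begin before the optimal arm has passed.

The mode changes at most once, and is known at the start of each epoch. By backward induction, the worst case is a deterministic switch. Comparing sums with integrals bounds the expectation by $(1-\delta)^{-1}\max_{s\in[0,1]}\Phi(s)$, where

$$\Phi(s)=x\int_0^se^{-\kappa_1v}dv+(x-\beta)e^{-\kappa_1s}\int_0^{1-s}e^{-\kappa_2v}dv$$

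and $\kappa_1=\kappa(x)\ge\kappa_2=\kappa(x-\beta)$. Now

$$e^{\kappa_1s}\Phi'(s)=\beta-(x-\beta)(\kappa_1-\kappa_2)\int_0^{1-s}e^{-\kappa_2v}dv$$

is nondecreasing in $s$, so $\Phi$ is largest at an endpoint. Its values there are $\phi(x-\beta)$ and $\phi(x)$, both at most $f(0)$. Altogether,

$$\frac{\mathbb ER_T}{Tu}\le\frac{f(0)}{1-\delta}+O\Big(\sqrt\epsilon+\frac{\delta+1/J}{\sqrt\epsilon}\Big)+o(1).$$

Choose $\epsilon$ small, and then $\delta$ and $1/J$ small. □

### 3.4. Comparison with earlier work

Seldin et al. (2014) studied this observation model with adversarial rewards, and found its regret up to a factor of order $\sqrt{\log K}$. Degenne et al. (2018) gave distribution dependent bounds for stochastic bandits with free observations. Chen et al. (2023) interpolate between the two extremes using fixed groups of arms, up to constant factors.

Exact constants are known with full information (Cesa-Bianchi & Lugosi, 2006), where FTL also has exact minimax properties (Kotłowski, 2018). They are known numerically for two Gaussian arms (Kolnogorov, 2011). We know of no earlier exact constant for the many-armed stochastic problem with $m$ of smaller order than $K$.

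Harvey et al. (2020) computed the price of an unknown horizon for two adversarial experts. In stochastic bandits, the horizon was known to matter for the tails of the regret (Salomon & Audibert, 2011), and doubling tricks were known to be lossy (Besson & Kaufmann, 2018). Theorem 2 concerns the expected regret of every anytime policy.

Several of our ingredients are classical. The linear schedule is the many-armed form of the rule that scans for a signal of known amplitude by observing its most likely location (Posner & Rumsey, 1966; Zigangirov, 1966; see also Simchi et al., 2027). Our tests are one-sided sequential tests, related to those of Lerche (1986), and $\mathcal I$ is an index in the sense of Gittins (1979). The path exchange in Lemma 2 is due to Karlin & McGregor (1959). Lemma 4 is a parallel form of median elimination (Even-Dar et al., 2006). The random phase in the restarts comes from online search (Kao et al., 1996).

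## 4. BANDIT FEEDBACK

For $m\ge2$, the proof of Theorem 1 shows that one good arm among identical ones is asymptotically the worst case. These are also the instances behind the classical bandit lower bound. With $m=1$, however, a policy that matches the lower bound on them must stop searching once it has found a good arm. It can then be trapped by decoys.

**Theorem 3.** $\displaystyle\liminf_{K\to\infty}\mathsf{Fix}(K,1)/\sqrt K>f(0)$.

*Proof.* Otherwise there are $K\to\infty$, horizons with $T/K\to\infty$, and policies whose worst-case regret is at most $(f(0)+o(1))\sqrt{KT}$. Let $z$ solve (2) with $\lambda=0$, and let $\Delta=\sqrt{2zK/T}$. Then

$$f(0)\sqrt{KT}=\Delta T\int_0^1e^{-zs}ds.$$

Let $\nu_k(t)$ be $\Delta^2$ times the number of pulls of arm $k$ by stage $t$. On this time scale, the log-likelihood ratio $\ell_k$ of mean $\Delta$ against mean 0 is a Brownian motion with drift $\mu_k/\Delta-1/2$. Let $\chi_k(y)$ be its hitting time of $-y$. We use $\mathbb P_\Delta$ and $I$ from Section 3.1.

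**Step 1: the structure of such a policy.** Take any sequence $H\to\infty$ with $H=o(K)$. Let $Y$ count the pulls of other arms after $\nu_I$ reaches $H$. Before that moment, arm $I$ is pulled $o(T)$ times. Hence

$$\mathbb E_\Delta R_T/\Delta\ge\sum_{t<T}\mathbb P_\Delta\{\nu_I(t)<H\}+\mathbb E_\Delta Y-o(T).\tag{8}$$

For a stage $t$, put $y=zt/T$ and $\xi=\ell_I(\nu_I(t))+y$. We have $\mathbb E_0\nu_I(t)=2y$, $\mathbb E_0\xi=0$ and $\mathbb E_0e^\xi=e^y$. So $\mathbb P_0\{\nu_I(t)\ge H\}\to0$, and $\xi_+$ is uniformly integrable. It follows that, uniformly in $t$,

$$e^y\,\mathbb P_\Delta\{\nu_I(t)<H\}=\mathbb E_0[e^\xi;\,\nu_I(t)<H]\ge1+\mathbb E_0[e^\xi-1-\xi;\,\nu_I(t)<H]-o(1).\tag{9}$$

In particular $\mathbb P_\Delta\{\nu_I(t)<H\}\ge e^{-y}-o(1)$. The assumed regret then leaves no slack in (8), so

$$\mathbb E_\Delta Y=o(T).\tag{10}$$

The probabilities in (8) are monotone in $t$. So for fixed $y\in(0,z)$ and $t=\lfloor yT/z\rfloor$, the probability tends to $e^{-y}$. By (9), $\xi\to0$ in $\mathbb P_0$-probability.

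Thus, for every $y'<y$, we have $\nu_I(t)\ge\chi_I(y')$ with probability tending to 1. Both $\nu_I(t)$ and $\chi_I(y)$ have mean $2y+o(1)$. We conclude that

$$\nu_I(t)-\chi_I(y)\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{11}$$

This statement does not involve $H$.

**Step 2: decoys.** Let $j=60$, $y=1/j$ and $t=\lfloor yT/z\rfloor$. Mark distinct arms $I_0,\dots,I_j$ uniformly at random. Under $\mathbb Q$, arm $I_0$ has mean $j\Delta$, arms $I_1,\dots,I_j$ have mean $\Delta$, and the rest have mean 0. For a constant $H'$ and $1\le i\le j$, let

$$B_i=\{\chi_{I_i}(y)>H+1,\ \text{ and }\chi_{I_l}(y)<H'\text{ for all }l\ne i\}.$$

These events are disjoint for large $K$. As $K\to\infty$ and then $H'\to\infty$, their total $\mathbb Q$-probability tends to

$$j(1-e^{-y})\,e^{-(j-1)y}\,e^{-(2j-1)y}\ge e^{-3}/2>1/50 .$$

Fix $H'$ so that this total is eventually at least $1/50$.

**Step 3: the policy is trapped.** Let $C_i$ be the event that $\nu_{I_i}$ reaches $H$ by stage $t$, and that at that moment all other marked arms have $\nu<H'+1$. By (11), $\mathbb P_0(B_i\setminus C_i)\le\delta_K$, for a sequence $\delta_K\to0$ that does not depend on $H$.

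Let $\mathbb P^{(i)}$ be the law under which $I_i$ has mean $\Delta$ and all other arms have mean 0. The event $B_i\setminus C_i$ depends on $\ell_{I_i}$ only up to time $H+1$. By the Cauchy–Schwarz inequality,

$$\mathbb P^{(i)}(B_i\setminus C_i)\le\sqrt{e^{H+1}\delta_K}.$$

Let $H$ grow slowly enough that this tends to 0.

Under $\mathbb P^{(i)}$, the other marked arms are uniform among the remaining arms and independent of the play. By (10), after $\nu_{I_i}$ reaches $H$ their values of $\nu$ grow by $o(1)$ in expectation. Let $C_i'$ be the event that they all have $\nu(T)<H'+2$. Then $\mathbb P^{(i)}(B_i\setminus C_i')\to0$.

The event $B_i\setminus C_i'$ depends on the paths of those arms only up to the constant time $H'+2$. A second use of Cauchy–Schwarz gives $\mathbb Q(B_i\setminus C_i')\to0$.

So with $\mathbb Q$-probability at least $1/50-o(1)$, the best arm $I_0$ is pulled only $o(T)$ times. Every other pull costs at least $(j-1)\Delta$. The expected regret therefore eventually exceeds $\Delta T$, a contradiction. □

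## 5. CONCLUSION

For many Gaussian arms and long games, the minimax regret with a known horizon is given by one explicit formula, from two observations per stage up to full information. When the number of observations grows, the anytime value is given by the same formula, with the envelope of all sequential tests replaced by a single optimal test. For $m\ge2$, the horizon stops mattering exactly when $m\gg K/\log K$. For $1\ll m\ll K/\log K$, ignoring it multiplies the regret by $g(0)/f(0)$, which lies strictly between 1 and 1.07.

All our results take the limit in time before the limit in $K$, and the algorithms are not tuned for small problems. For fixed $m$ we have only a lower bound on the anytime constant. For $m=1$ both constants remain open, and Theorem 3 shows that the known horizon formula does not extend to that case.
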